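\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\avg}{avg}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\begin{document}

\title{A Short Proof of Fast Robust Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

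\begin{abstract}
We revisit the task of learning the covariance of a $d$-dimensional Gaussian when an adversary has replaced an $\eps$-fraction of the samples. Cheng, Diakonikolas, Ge and Woodruff proved that $\tO(d^2/\eps^2)$ samples and time $\tO(d^{3.26}\log\kappa)/\poly(\eps)$ suffice for relative Frobenius error $O(\eps\log(1/\eps))$, where $\kappa$ is the condition number.

We give a short, self-contained proof of their theorem. We add Gaussian noise to the samples and halve its variance in each round, so that every round starts within a factor of two of the target accuracy. Within a round, the samples are reweighted by a closed-form update whose analysis consists of two inequalities. The proof uses no semidefinite programming solver, matrix multiplicative weights, or filtering. Stopping the same algorithm early gives their second theorem, on additive error.
\end{abstract}

\section{Introduction}
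\label{sec:intro}

The covariance of a Gaussian $\NN(0,\Sigma)$ on $\R^d$ is easy to learn from clean data. With $N=\Theta(d^2/\eps^2)$ samples, the empirical covariance $\hS$ satisfies $\norm{\Sigma^{-1/2}\hS\Sigma^{-1/2}-I}_F\le\eps$ with good probability, and one rectangular matrix product computes it in time $O(d^{3.26}/\eps^2)$. We are interested in the same task when some of the data are adversarial.

\begin{definition}[$\eps$-Corruption]
\label{def:adv}
Points $X_1,\dots,X_N$ form an \emph{$\eps$-corrupted} sample from $D$ if they arise as follows. An adversary sees $N$ independent draws from $D$, changes at most $\eps N$ of them in any way, and presents the result in any order.
\end{definition}

The first polynomial-time estimators for corrupted high-dimensional data are due to~\cite{DKKLMS16,LRV16}, and the former reaches error $O(\eps\log(1/\eps))$. Cheng, Diakonikolas, Ge and Woodruff~\cite{CDGW19} obtained this error in time $\tO(d^{3.26}\log\kappa)/\poly(\eps)$, which for constant $\eps$ is close to the cost of the empirical covariance.

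Their proof has three layers. An outer scheme improves an upper bound on $\Sigma$, first in a coarse phase and then in a fine phase. Each phase calls its own primal-dual algorithm for robust mean estimation in dimension $d^2$. These algorithms in turn call a solver for positive semidefinite programs (SDPs). Later work~\cite{LY20} replaced the two inner layers by fast filters and kept the two phases. This leads to the following question:
\begin{quote}
\emph{Is there a fast robust covariance estimator whose entire analysis, subroutines included, is short and elementary?}
\end{quote}
We give such an estimator. Besides fast matrix multiplication and textbook concentration bounds, its analysis quotes only the trace inequality $\tr (AB)^p\le\tr A^pB^p$.

\subsection{Our Results}
\label{ssec:results}

Throughout, $C_0$ is a large universal constant and $\eps_0$ is a small one. Our main result is a new proof of Theorem~1.2 of~\cite{CDGW19}, in the following form.

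\begin{theorem}[Multiplicative Error]
\label{thm:main}
Let $\Sigma\succ0$ be a $d\times d$ matrix with condition number $\kappa$, let $0<\eps<\eps_0$, and let $N\ge C_0d^2\eps^{-2}\log^3(d/\eps)$. Suppose Algorithm~\ref{alg:main} receives $\eps$ and an $\eps$-corrupted sample of size $N$ from $\NN(0,\Sigma)$. With probability $1-O(1/N)$, it halts in time $\tO(Nd^{1.26}\eps^{-4}\log(2\kappa))$ and returns $\hS$ with
\[
\norm{\Sigma^{-1/2}\hS\Sigma^{-1/2}-I}_F=O(\eps\log(1/\eps))\;.
\]
For the smallest allowed $N$, the running time is $\tO(d^{3.26}\eps^{-6}\log(2\kappa))$.
\end{theorem}

The algorithm is not told $\kappa$. The additive guarantee \cite[Theorem~1.3]{CDGW19} was originally proved by a separate algorithm that splits $\R^d$ into three subspaces. Here it follows by stopping early.

\begin{theorem}[Additive Error]
\label{thm:additive}
In the setting of Theorem~\ref{thm:main}, run the loop of Algorithm~\ref{alg:main} for exactly $\lceil\log_2(64d^2/\eps)\rceil$ rounds. This takes time $\tO(Nd^{1.26}\eps^{-4})$, and with probability $1-O(1/N)$ the output satisfies $\norm{\hS-\Sigma}_F=O(\eps\log(1/\eps))\norm{\Sigma}_2$.
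\end{theorem}

Both theorems are proved in Section~\ref{sec:main}. Our contribution is the simplicity of the argument. The factor $\eps^{-6}$ is slightly better than the $\eps^{-8}$ of~\cite{CDGW19}, but the algorithm of Li and Ye~\cite{LY20} is faster than ours for small $\eps$.

\subsection{Our Approach and Techniques}
\label{sec:overview}

As in~\cite{CDGW19}, we regard $\Sigma$ as the mean of $XX^\top$ and look for weights on the samples under which these matrices have a small second moment in every direction. This requires a center and a scale for the second moment, both of which depend on $\Sigma$. It also requires a fast way to find the weights. We use one idea for each.

\paragraph{Adding Noise to Keep a Warm Start.}
Adding independent $\NN(0,\rho I)$ noise to the input produces an $\eps$-corrupted sample from $\NN(0,\Sigma+\rho I)$. For very large $\rho$ this instance is already solved, since $\rho I$ is an accurate answer. Moreover, a solution at noise level $2\rho$ with relative error $\eta$ becomes, after subtracting $\rho I$, a solution at level $\rho$ with relative error at most $2\eta$. So the only task is to reduce the error from $2\eta$ to $\eta$, where $\eta=\Theta(\eps\log(1/\eps))$ is the final accuracy.

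With so good a starting point, the current estimate serves as both center and scale, and one weighted average finishes the round. There is no coarse phase and no search for a center, which was the purpose of the dual SDP in~\cite{CDGW19}.

\paragraph{Reweighting in Closed Form.}
We are given vectors $v_1,\dots,v_N$, and an unknown set $G$ containing most indices satisfies $\sum_{i\in G}v_iv_i^\top\preceq I$. We want weights $w_i\in[0,1]$, mostly close to $1$, for which $\sum_iw_iv_iv_i^\top$ obeys nearly the same bound. Let $H$ be the Gram matrix of the vectors $\sqrt{w_i}\,v_i$ and let $p\approx\eps^{-1}\log N$. We repeat
\begin{equation}
\label{eqn:update}
w_i\;\leftarrow\;\frac{w_i}{\big((H^p)_{ii}+w_i^p\big)^{1/p}}\;.
\end{equation}
The Lieb--Thirring inequality shows that $\tr H^p+\sum_iw_i^p\le N$ after every step, which gives the spectral bound. Concavity of the $p$-th root shows that $\sum_{i\in G}1/w_i$ falls geometrically to about $N$, which forces most weights to be near $1$. Weights may rise as well as fall. We never prune outliers, choose a threshold, or compare the weight taken from good points with the weight taken from bad ones.

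\subsection{Related and Prior Work}
\label{ssec:prior}

The closest works are~\cite{CDGW19} and~\cite{LY20}. The first builds on the mean estimator of~\cite{CDG19} and the SDP solver of~\cite{PTZ16}. The second uses quantum entropy scoring~\cite{DHL19}, a filter analyzed through matrix multiplicative weights. Simpler fast filters, whose potential is the trace of a matrix power, were developed in~\cite{DKKLT21,DKPP22}, and~\cite{DKPP22} applies its filter to covariance estimation in the streaming model. The simplest earlier route to Theorem~\ref{thm:main} that we know places such a filter inside the two-phase scheme. We replace both of these components. Reweighting with one top eigenvector per step, as in~\cite{ORT26}, is also simple, but its iteration bounds are polynomial in the radius of the data and thus too large here.

Several of our steps are borrowed. Whitening by the current estimate, the shape of the error bound in Lemma~\ref{lem:refine}, and the implementation by rectangular matrix multiplication and random projection come from~\cite{CDGW19}. The Cauchy--Schwarz argument that turns a second-moment bound into an error bound is the standard one, going back to~\cite{DKKLMS16}, and Definition~\ref{def:regular} is a variant of the usual stability condition (see~\cite{DKP20}). The packing formulation is from~\cite{CDG19}, whose extra diagonal block corresponds to our term $w_i^p$. Packing around a current center without the dual appears in~\cite{DLV21}. Halving a ridge term $\rho I$ is a known device in spectral approximation~\cite{LMP13,KLMMS14}. We realize the ridge as noise, so that every intermediate instance is exactly Gaussian.

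We have not seen the update~\eqref{eqn:update} or its analysis before, but it has close relatives. It is a majorize--minimize step for $\frac1p(\tr H^p+\sum_iw_i^p)-\sum_i\log w_i$, in the style of generalized iterative scaling~\cite{DR72}, and it resembles the iteration for Lewis weights~\cite{CP15}. The logarithmic objective is that of proportionally fair packing~\cite{DFO18,CMP21}. Packing in Schatten norms was applied to robust statistics in~\cite{JLT20}, and an extension of the Lieb--Thirring inequality underlies the SDP solver of~\cite{ALO16}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Basic Notations.}
We write $\avg a_i=\frac1N\sum_{i=1}^Na_i$, and $\log$ is the natural logarithm. For matrices, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms, $\inner{A,B}=\tr A^\top B$, and $A^\flat$ lists the entries of $A$ as a vector. Running times count arithmetic operations on reals, including comparisons, roots and Gaussian draws.

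For $S\succ0$ and symmetric $E$, put $\norm{E}_S=\norm{S^{-1/2}ES^{-1/2}}_F$. Since $\norm{E}_S^2=\tr(S^{-1}ES^{-1}E)$, this norm is unchanged when $(E,S)$ is replaced by $(RER^\top,RSR^\top)$ for an invertible $R$. Also,
\begin{equation}
\label{eqn:compare}
S\preceq cS'\quad\Longrightarrow\quad\norm{E}_{S'}\le\norm{S'^{-1/2}S^{1/2}}_2^2\,\norm{E}_S\le c\,\norm{E}_S\;.
\end{equation}

\paragraph{Quadratic Forms of a Gaussian.}
If $X\sim\NN(0,S)$ and $Q$ is symmetric, then $X^\top QX$ has mean $\inner{Q,S}$ and variance $2\norm{S^{1/2}QS^{1/2}}_F^2$. A function $q(x)=x^\top Qx-c$ is \emph{standardized} for $\NN(0,S)$ if $q(X)$ has mean $0$ and variance $1$. Let $L=C_1\log(1/\eps)\ge1$, where $C_1$ is a large universal constant.

\begin{definition}[Regular Points]
\label{def:regular}
Points $x_1,\dots,x_N$ are \emph{regular} for $\NN(0,S)$ if every standardized $q$ satisfies
\[
|\avg q(x_i)|\le\eps\qquad\text{and}\qquad1-\eps\le\avg\min\{q(x_i)^2,L^2\}\le\avg q(x_i)^2\le1+\eps\;.
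\]
\end{definition}

Regularity is preserved by every linear map $R$, square or not. Indeed, if $q$ is standardized for $\NN(0,RSR^\top)$, then $x\mapsto q(Rx)$ is standardized for $\NN(0,S)$. Appendix~\ref{app:prelim} contains the routine proof of the next lemma.

\begin{lemma}
\label{lem:regular}
For $N$ as in Theorem~\ref{thm:main}, $N$ independent draws from a centered Gaussian on $\R^{2d}$ are regular for it with probability $1-O(1/N)$.
\end{lemma}

\paragraph{A Trace Inequality.}
The following classical inequality can be found in \cite[Section~IX.2]{Bhatia97}.

\begin{lemma}[Lieb--Thirring~\cite{LT76}]
\label{lem:lt}
If $D,H\succeq0$ and $p$ is a positive integer, then $\tr\big((D^{1/2}HD^{1/2})^p\big)\le\tr(D^pH^p)$.
\end{lemma}

\paragraph{Fast Rectangular Matrix Multiplication.}
Le Gall~\cite{Gall12} multiplies a $d\times d^2$ matrix by a $d^2\times d$ matrix in time $O(d^{3.26})$, and the exponent is unaffected by permuting the three dimensions~\cite{LR83}. Cutting the long dimension into blocks of length $d^2$ gives the following.

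\begin{lemma}
\label{lem:mult}
For $N\ge d^2$, products of shape $(d\times N)(N\times d)$ and $(d\times d)(d\times N)$ take time $O(Nd^{1.26})$.
\end{lemma}

\section{Estimating the Covariance of a Gaussian Distribution}
\label{sec:cov}

We state the algorithm and two lemmas, derive both theorems from them, and then prove the lemma that describes one round.

\subsection{Robust Covariance Estimation by Halving the Noise}
\label{sec:main}

Algorithm~\ref{alg:main} uses the accuracy parameter $\eta=8C_2^2\eps L=\Theta(\eps\log(1/\eps))$, where $C_2$ is the constant in Lemma~\ref{lem:refine} below. We take $\eps_0$ small enough that $\eta\le1/20$.

\begin{algorithm}[h]
\caption{Robust Covariance Estimation}
\label{alg:main}
\Input{$\eps$, and an $\eps$-corrupted sample $X_1,\dots,X_N$ from $\NN(0,\Sigma)$.}
\Output{An estimate of $\Sigma$.}
Draw $g_1,\dots,g_N\sim\NN(0,I)$ independently.\\
Set $t=0$, $\hS_0=0$, and $\rho_0=(16d/\eps)\cdot\operatorname{median}_i\norm{X_i}_2^2$.\\
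\Repeat{$\hS_t\succ2\rho_tI$}{
 Increase $t$ by one and set $\rho_t=\rho_{t-1}/2$.\\
 Compute $A'$ by Lemma~\ref{lem:refine} with $Y_i=X_i+\sqrt{\rho_t}\,g_i$, $A=\hS_{t-1}+\rho_tI$, $\gamma=2\eta$, $\delta=1/(Nt^2)$.\\
 Set $\hS_t=A'-\rho_tI$.
}
\Return{$\hS_t$.}
\end{algorithm}

The first lemma, proved in Appendix~\ref{app:cov}, says that the initial noise has the right order of magnitude.

\begin{lemma}
\label{lem:start}
With probability $1-O(1/N)$, we have $d\norm{\Sigma}_2/\eps\le\rho_0\le64d^2\norm{\Sigma}_2/\eps$.
\end{lemma}

The second lemma improves an estimate that is already accurate.

\begin{lemma}[Refinement]
\label{lem:refine}
There is a universal constant $C_2\ge1$ with the following property. Let $N$ and $\eps$ be as in Theorem~\ref{thm:main}, and let $\eps\le\gamma\le1/10$. Let $Y_1^\star,\dots,Y_N^\star\in\R^d$ be regular for $\NN(0,S)$, where $S\succ0$, and let $Y_i=Y_i^\star$ for all $i$ in a set $G$ of size at least $(1-\eps)N$. Given the $Y_i$, the numbers $\eps,\gamma,\delta$, and a symmetric $A$ with $\norm{A-S}_S\le\gamma$, we can compute in time $\tO(Nd^{1.26}\eps^{-4}\log(1/\delta))$ a symmetric $A'$ that, with probability at least $1-\delta$, satisfies
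\[
\norm{A'-S}_S\le C_2\big(\eps L+\sqrt{\eps\gamma}\big)\;.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Number the clean samples $X_i^\star$ so that $X_i=X_i^\star$ for at least $(1-\eps)N$ indices. The $g_i$ are drawn after the adversary has acted. Hence the pairs $(X_i^\star,g_i)$ are, up to their order, independent draws from a centered Gaussian on $\R^{2d}$. Assume that they are regular, that the bounds of Lemma~\ref{lem:start} hold, and that no call to Lemma~\ref{lem:refine} fails. Since $\sum_t1/(Nt^2)=O(1/N)$, this has probability $1-O(1/N)$. Linear maps preserve regularity, so the points $X_i^\star+\sqrt\rho\,g_i$ are regular for $\NN(0,\Sigma+\rho I)$ for all $\rho>0$ simultaneously.

Let $S_t=\Sigma+\rho_tI$. We show by induction that
\begin{equation}
\label{eqn:invariant}
\norm{\hS_t-\Sigma}_{S_t}\le\eta\;.
\end{equation}
For $t=0$ the left side is at most $\norm{\Sigma}_F/\rho_0\le\eps$. In round $t\ge1$ we have $A-S_t=\hS_{t-1}-\Sigma$ and $S_{t-1}\preceq2S_t$, so $\norm{A-S_t}_{S_t}\le2\eta$ by~\eqref{eqn:compare}. Lemma~\ref{lem:refine} then gives
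\[
\norm{\hS_t-\Sigma}_{S_t}=\norm{A'-S_t}_{S_t}\le C_2\big(\eps L+\sqrt{2\eps\eta}\big)\le5C_2^2\eps L\le\eta\;.
\]

By~\eqref{eqn:invariant}, $\frac12S_t\preceq\hS_t+\rho_tI\preceq\frac32S_t$. If the loop stops at round $t$, the upper bound gives $\rho_tI\preceq\Sigma$. Then $S_t\preceq2\Sigma$, and \eqref{eqn:compare} yields $\norm{\hS_t-\Sigma}_\Sigma\le2\eta$, as required. The lower bound shows that the loop stops once $\Sigma\succ5\rho_tI$. By Lemma~\ref{lem:start}, this happens within $O(\log(d\kappa/\eps))$ rounds. A round consists of one call to Lemma~\ref{lem:refine} and a test of positive definiteness, which takes time $O(d^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
After the stated number of rounds, $\rho_t\le\norm{\Sigma}_2$ and so $S_t\preceq2\norm{\Sigma}_2I$. Now \eqref{eqn:compare} and \eqref{eqn:invariant} give $\norm{\hS_t-\Sigma}_F\le2\eta\norm{\Sigma}_2$.
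\end{proof}

\subsection{Implementing the Refinement Step}
\label{sec:refine}

The matrix $A'$ is a weighted average, with weights supplied by Algorithm~\ref{alg:weights}. We prove the following two statements about that algorithm in Sections~\ref{sec:weights} and~\ref{sec:tensor}.

\begin{lemma}[Reweighting]
\label{lem:weights}
Let $N\ge3$ and $0<\eps<1$. Suppose the vectors $v_1,\dots,v_N$ satisfy $\sum_{i\in G}v_iv_i^\top\preceq I$ for some set $G$ of size at least $(1-\eps)N$. Then Algorithm~\ref{alg:weights} returns $w\in(0,1]^N$ with
\[
\sum_{i=1}^Nw_iv_iv_i^\top\preceq(1+2\eps)I\qquad\text{and}\qquad\sum_{i\in G}w_i\ge(1-6\eps)N\;.
\]
\end{lemma}

\begin{proposition}[Reweighting with Tensor Input]
\label{prop:tensor}
Let $N$ and $\eps$ be as in Theorem~\ref{thm:main}, and let $v_i=c\,(Y_iY_i^\top-I)^\flat$ for given $Y_i\in\R^d$ and $c>0$. Then Algorithm~\ref{alg:weights} has an implementation that takes time $\tO(Nd^{1.26}\eps^{-4}\log(1/\delta))$ and is correct with probability at least $1-\delta$.
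\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Since $\gamma<1$, we have $A\succ0$. Factor $A=RR^\top$ and apply $R^{-1}$ to all points, in time $O(Nd^{1.26})$. The lemma is invariant under this change of coordinates, so we may assume $A=I$. Then $\norm{S^{-1}-I}_F\le\gamma$, which implies $\frac12I\preceq S\preceq2I$ and $\norm{S-I}_F\le2\gamma$. We run Algorithm~\ref{alg:weights} on the vectors $v_i$ below and use its weights to form $A'$:
\[
v_i=\frac{(Y_iY_i^\top-I)^\flat}{\sqrt{(2+14\gamma)N}}\;,\qquad A'=I+\avg w_i(Y_iY_i^\top-I)\;.
\]

Fix a symmetric $Q$ with $\norm{Q}_F=1$ and let $f(y)=\inner{Q,yy^\top-I}$. Write $f=aq+b$, where $q$ is standardized for $\NN(0,S)$, $a^2=2\norm{S^{1/2}QS^{1/2}}_F^2$, and $b=\inner{Q,S-I}$. We have $|b|\le2\gamma$. The eigenvalues of $S$ lie within $2\gamma$ of $1$, so $|a^2-2|\le9\gamma$ and $a^2\le3$. Regularity gives
\begin{equation}
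\label{eqn:clean}
|\avg f(Y_i^\star)-b|\le2\eps\;,\qquad|\avg f(Y_i^\star)^2-2|\le9\gamma+3\eps+8\gamma\eps+4\gamma^2\le14\gamma\;.
\end{equation}
The second bound holds for every $Q$, and the $v_i$ are flattened symmetric matrices, so $\sum_{i\in G}v_iv_i^\top\preceq I$. Thus Lemma~\ref{lem:weights} applies, and in particular
\begin{equation}
\label{eqn:weighted}
\avg w_if(Y_i)^2\le(1+2\eps)(2+14\gamma)=2+O(\gamma)\;.
\end{equation}

The weighted sample is obtained from the clean one by removing weights $r_i$ and inserting weights $u_i$, where $(r_i,u_i)=(1-w_i,0)$ for $i\in G$ and $(r_i,u_i)=(1,w_i)$ otherwise. That is, for $k=1,2$,
\begin{equation}
\label{eqn:split}
\avg w_if(Y_i)^k=\avg f(Y_i^\star)^k-\avg r_if(Y_i^\star)^k+\avg u_if(Y_i)^k\;.
\end{equation}
Here $\avg u_i\le\eps$, and $\avg r_i\le6\eps$ by Lemma~\ref{lem:weights}. By regularity, truncating $q^2$ at $L^2$ lowers its average by at most $2\eps$, so $\avg r_iq(Y_i^\star)^2\le6\eps L^2+2\eps$. As $f^2\le6q^2+1$, this gives the first of the bounds
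\[
\avg r_if(Y_i^\star)^2=O(\eps L^2)\;,\qquad\avg u_if(Y_i)^2=O(\eps L^2+\gamma)\;.
\]
The second follows from the first by~\eqref{eqn:split} with $k=2$, together with \eqref{eqn:clean} and~\eqref{eqn:weighted}. Finally, \eqref{eqn:split} with $k=1$ and the Cauchy--Schwarz inequality give
\[
|\inner{Q,A'-S}|=|\avg w_if(Y_i)-b|\le2\eps+\sqrt{6\eps\cdot O(\eps L^2)}+\sqrt{\eps\cdot O(\eps L^2+\gamma)}=O(\eps L+\sqrt{\eps\gamma})\;.
\]
Maximizing over $Q$ bounds $\norm{A'-S}_F$, and $\norm{A'-S}_S\le2\norm{A'-S}_F$ by~\eqref{eqn:compare}. The running time and failure probability follow from Proposition~\ref{prop:tensor} and Lemma~\ref{lem:mult}.
\end{proof}

\section{The Reweighting Subroutine}
\label{sec:weights}

Let $p=2\lceil\eps^{-1}\log N\rceil$ and let $V$ be the matrix with columns $v_1,\dots,v_N$. For positive weights $w$, define
\[
W=\diag(w)\;,\qquad M=VWV^\top\;,\qquad H=W^{1/2}V^\top VW^{1/2}\;,\qquad\sigma_i=(H^p)_{ii}+w_i^p\;.
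\]
The matrices $M=\sum_iw_iv_iv_i^\top$ and $H$ have the same nonzero eigenvalues, and $(H^p)_{ii}=w_i\,v_i^\top M^{p-1}v_i$.

\begin{algorithm}[h]
\caption{Reweighting}
\label{alg:weights}
\Input{$\eps$, and vectors $v_1,\dots,v_N$.}
\Output{Weights $w\in(0,1]^N$.}
Set $w_i=1/\big(N(1+\norm{v_i}_2^2)\big)$ for all $i$.\\
\For{$\lceil p\log(2N/\eps)\rceil$ steps}{
 Compute numbers $s_i$ with $\sigma_i\le s_i\le(1+\eps)\sigma_i$ for all $i$.\\
 Replace every $w_i$ by $w_is_i^{-1/p}$.
}
\Return{$w$.}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Primes denote values after one step. The weights stay in $(0,1]$ because $s_i\ge w_i^p$.

\emph{The spectral bound.} We claim that at all times
\begin{equation}
\label{eqn:feasible}
\tr H^p+\sum_iw_i^p\le N\;.
\end{equation}
This holds at the start, when $\tr H+\sum_iw_i=1$. A step produces $H'=D^{1/2}HD^{1/2}$ with $D=\diag(s_i^{-1/p})$. By Lemma~\ref{lem:lt},
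\[
\tr (H')^p+\sum_i(w_i')^p\le\sum_i\frac{(H^p)_{ii}+w_i^p}{s_i}\le N\;,
\]
which proves the claim. Hence $\norm{M}_2=\norm{H}_2\le N^{1/p}\le e^\eps\le1+2\eps$.

\emph{The weight of $G$.} Let $\Psi=\sum_{i\in G}1/w_i$. The hypothesis on $G$ gives
\[
\sum_{i\in G}\frac{\sigma_i}{w_i}=\sum_{i\in G}\big(v_i^\top M^{p-1}v_i+w_i^{p-1}\big)\le\tr H^{p-1}+\sum_iw_i^{p-1}\le\Big(1-\frac1p\Big)N+\frac{2N}p\le(1+\eps)N\;.
\]
For the second inequality, apply $x^{p-1}\le(1-\frac1p)x^p+\frac1p$ to the $N$ eigenvalues of $H$ and the $N$ weights, and use~\eqref{eqn:feasible}. Since $s^{1/p}\le1-\frac1p+\frac sp$ for $s>0$, we obtain
\[
\Psi'=\sum_{i\in G}\frac{s_i^{1/p}}{w_i}\le\Big(1-\frac1p\Big)\Psi+\frac{(1+\eps)^2N}p\;.
\]
Initially $\Psi\le2N^2$, because $\norm{v_i}_2\le1$ for $i\in G$. So at the end $\Psi\le\eps N+(1+\eps)^2N\le(1+4\eps)N$. As $w_i\ge2-1/w_i$, we conclude that $\sum_{i\in G}w_i\ge2|G|-\Psi\ge(1-6\eps)N$.
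\end{proof}

\section{Fast Implementation with Tensor Inputs}
\label{sec:tensor}

It remains to run Algorithm~\ref{alg:weights} without forming $V$ or $H$. The method is that of~\cite{CDGW19}.

\begin{proof}[Proof of Proposition~\ref{prop:tensor}]
The initial weights take time $O(Nd)$, since $\norm{v_i}_2^2=c^2(\norm{Y_i}_2^4-2\norm{Y_i}_2^2+d)$. Let $Y$ be the $d\times N$ matrix with columns $Y_i$. For $x\in\R^N$ and $P\in\R^{d\times d}$,
\[
Vx=c\Big(Y\diag(x)Y^\top-\sum_ix_iI\Big)^\flat\;,\qquad(V^\top P^\flat)_i=c\,(Y_i^\top PY_i-\tr P)\;.
\]
The vectors $PY_i$ are the columns of $PY$. By Lemma~\ref{lem:mult}, we can therefore multiply a vector by $V$, by $V^\top$, and hence by $H$, in time $O(Nd^{1.26})$.

In each step, draw a fresh $k\times N$ matrix $\Gamma$ with independent $\NN(0,1/k)$ entries, and compute $\Gamma H^{p/2}$ by $kp/2$ such multiplications. The squared norm $h_i$ of its $i$-th column is distributed as $(H^p)_{ii}\,\chi^2_k/k$. We use the bound $\Pr[|\chi_k^2/k-1|>\tau]\le2e^{-k\tau^2/8}$ for $0<\tau<1$ \cite[Chapter~2]{Wainwright19}. With $k=O(\eps^{-2}\log(N/\delta))$, it shows that with probability at least $1-\delta$, every $h_i$ in every step is within a factor $1\pm\eps/3$ of $(H^p)_{ii}$. Then $s_i=w_i^p+h_i/(1-\eps/3)$ is a valid choice. The total time is $O(kp^2\log(N/\eps)\cdot Nd^{1.26})$, as claimed.
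\end{proof}

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelim}}
\label{app:prelim}

We use two standard inequalities. Below, $c$ denotes positive universal constants.
\begin{itemize}
\item \emph{Bernstein} \cite[Section~2.8]{Vershynin18}. If the $\zeta_j$ are independent and $\Pr[|\zeta_j|>t]\le2e^{-t/K}$ for all $t>0$, then for every vector $\alpha$,
\[
\Pr\Big[\Big|\sum_j\alpha_j(\zeta_j-\E\zeta_j)\Big|>t\Big]\le2\exp\Big(-c\min\Big\{\frac{t^2}{K^2\norm{\alpha}_2^2},\frac t{K\norm{\alpha}_\infty}\Big\}\Big)\;.
\]
\item \emph{Matrix Chernoff} \cite{Tropp12}. If $B_1,\dots,B_N$ are independent $m\times m$ matrices with $0\preceq B_i\preceq\beta^2I$ and $\E B_i\preceq I$, and $0<\eps<1$, then $\avg B_i\preceq(1+\eps)I$ except with probability $m\exp(-\eps^2N/(3\beta^2))$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Taking $C_0$ large ensures $N\ge Cd^2\eps^{-2}\log^3N$ for any desired constant $C$. Linear maps preserve regularity, so we may assume $x_i\sim\NN(0,I)$ on $\R^{2d}$. The standardized functions are then $q(x)=\inner{Q^\flat,z(x)}$, where $z(x)=(xx^\top-I)^\flat/\sqrt2$ and $Q$ is symmetric with $\norm{Q}_F=1$. In particular, $\E z(x_i)z(x_i)^\top\preceq I$. With probability at least $1-2/N$, all coordinates of all $x_i$ are at most $\sqrt{6\log N}$ in absolute value, and then $\norm{z(x_i)}_2\le\beta:=9d\log N$ for all $i$.

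Apply the matrix Chernoff bound to $B_i=z(x_i)z(x_i)^\top\mathbf 1\{\norm{z(x_i)}_2\le\beta\}$. Together with the bound on the norms, it shows that with probability $1-O(1/N)$, $\avg q(x_i)^2\le1+\eps$ for every $q$.

For the other two conditions, fix $q$. After diagonalizing $Q$, we can write $q(x_i)=\sum_j\lambda_j(\xi_j^2-1)/\sqrt2$ with $\sum_j\lambda_j^2=1$ and independent standard Gaussians $\xi_j$. So $\Pr[|q(x_i)|>t]\le2e^{-ct}$ by Bernstein's inequality. Integrating this tail gives $\E\min\{q(x_i)^2,L^2\}\ge1-\eps/4$ when $C_1$ is large.

Both $q$ and $\min\{q^2,L^2\}$ are at most $L|q|$ in absolute value. By Bernstein's inequality again, the average of each is within $\eps/4$ of its expectation, except with probability $2\exp(-c\eps^2N/L^2)$. The admissible matrices $Q$ have a $(1/N)$-net of size at most $(3N)^{4d^2}$. Since $L=O(\log N)$, a union bound gives both estimates on the whole net with probability $1-O(1/N)$. Both functions are $2L$-Lipschitz in the value of $q$, so moving any $Q$ to its nearest net point changes either average by at most $2L\beta/N\le\eps/4$. Therefore $|\avg q(x_i)|\le\eps$ and $\avg\min\{q(x_i)^2,L^2\}\ge1-\eps$ for every $q$.
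\end{proof}

\section{Omitted Proofs from Section~\ref{sec:cov}}
\label{app:cov}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Let $X\sim\NN(0,\Sigma)$. Markov's inequality gives $\norm{X}_2^2\le4d\norm{\Sigma}_2$ with probability at least $3/4$. Projecting onto a top eigenvector of $\Sigma$ gives $\norm{X}_2^2\ge\norm{\Sigma}_2/16$ with probability at least $\Pr[|\NN(0,1)|\ge1/4]>3/4$. By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$, each of these bounds holds for at least $2N/3$ clean samples. For $\eps<1/6$, each then holds for more than half of the input points, and hence for the median. Multiplying by $16d/\eps$ gives the lemma.
\end{proof}

\end{document}
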